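# Power-law tails of the achievement time in randomized algorithms for parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized algorithm of Polyak and Tempo, and its improvement by Oishi and Kimura, solve a strictly feasible parameter-dependent linear matrix inequality in finite time with probability one. This paper asks how the achievement time, after which the iterate remains a solution, is distributed when the initial point is fixed. If the inequality is analytic in the parameter and the variable domain is semialgebraic, the tail is either exponentially small or, up to logarithmic factors, a power $t^{-\theta}$ with $\theta$ rational. Every positive rational $\theta$ occurs under every admissible schedule. In particular, the improved algorithm can have an infinite expected achievement time, contrary to a theorem in the original report. With $n$ parameters, the improved algorithm has a tail $O(t^{-1/n})$ for almost every sequence of shifts. Up to logarithmic factors, so does an eigenvalue version of the basic algorithm for almost every perturbation of its overshoots and of the level of the inequality. The exponent $1/n$ is attained. Deleting the overshoot and decreasing the shift slowly makes all moments finite.

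*Keywords:* randomized algorithms, parameter-dependent linear matrix inequalities, computational complexity, heavy tails, o-minimal structures.

## 1. Introduction

A parameter-dependent linear matrix inequality (LMI) asks for one point that satisfies a continuum of LMIs. Polyak and Tempo (2001) and Calafiore and Polyak (2001) sample one parameter at a time. When the sampled LMI is violated, they take a subgradient step that overshoots by a prescribed length. Under strict feasibility, an exact solution is reached in finite time with probability one. This property extends to general convex inequalities (Polyak, 2001; Kolobov, Reich, & Zalas, 2022), and deterministic counterparts are still being studied (Bauschke & Tung, 2026). Quantitative results mostly concern weaker goals, such as a small probability of violation (Oishi, 2007) or a small distance to the solutions (Nedić, 2011; Chakraborty & Nedić, 2026).

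Oishi and Kimura (2001) studied the time to an exact solution. Their *achievement time* is the first time from which all iterates are solutions. Under a nondegeneracy assumption, they showed that its expectation is infinite after averaging over the initial point. They then tightened the LMI by a decreasing shift and stated that the expectation becomes finite for every initial point.

The divergence in their proof comes from initial points that are almost solutions. We ask what happens when the initial point is fixed, so that every near miss has to be produced by the algorithm itself. Which tails can the achievement time then have? To our knowledge, this question has not been considered.

Section 3 shows that, for analytic data and a semialgebraic domain, the tail is either exponentially small or a rational power up to logarithms. Section 4 shows that every positive rational exponent occurs, with or without the shift. Hence Theorems 2 and 3 of Oishi and Kimura (2001) fail under their definition of the achievement time. The reason is that the iterate can enter the solution region, wait there, and be thrown out again. (Theorem numbers refer to that report; its later journal version is not examined here.) Section 4 also treats a class that includes scalar inequalities depending affinely and nondegenerately on the parameter. There the basic algorithm has an infinite expected achievement time unless its number of corrections is nonrandom. Section 5 shows that exponents below $1/n$ disappear under two kinds of random perturbation. Section 6 gives a variant with all moments finite.

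The geometric waiting times used below come from Oishi and Kimura (2001). Our volume estimate is an elementary relative of the theorem of Comte, Lion, and Rolin (2000). Section 5 follows the viewpoint of smoothed analysis (Spielman & Teng, 2004). A decreasing shift without overshoot was used for finitely many inequalities by Fukushima (1982) and De Pierro and Iusem (1988).

We use the following notation. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, the positive semidefinite part of a symmetric matrix $A$ is $A^+$, and vol is Lebesgue measure. Positive constants $c,C$ may depend on the problem, the schedule, and the initial point. For functions of $y$, with $y$ tending to zero or infinity, $F\asymp H$ means $c\le F/H\le C$, and $F\approx H$ means $|\ln y|^{-C}\le F/H\le|\ln y|^{C}$.

## 2. Algorithms and waiting times

**Problem.** Let $P=[-1,1]^n$, and let $Q\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $V(q,p)$ be a symmetric matrix, affine in $q$ and continuously differentiable in $p$. Write $\lambda(q,p)$ for its largest eigenvalue and put $f(q):=\max_{p\in P}\lambda(q,p)$. Find a point of the solution region $S:=\{q\in Q:f(q)\le0\}$. □

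We assume throughout that $a^*:=-\min_Qf>0$, and we fix a minimizer $q^*$. Let $R$ be the diameter of $Q$. Let $\Lambda>0$ be a Lipschitz constant of $q\mapsto V(q,p)$ in the Frobenius norm, valid for all $p$. Parameters are sampled independently from a distribution $\mu$ whose density lies between two positive constants. Since $\lambda$ is uniformly Lipschitz in $p$, a ball around a maximizer gives

$$\mu\{p:\lambda(q,p)>f(q)-\alpha\}\ge c\min\{\alpha,1\}^n\qquad(q\in Q,\ \alpha>0).\tag{1}$$

The algorithm uses *overshoots* $r^\ell$, *shifts* $a^\ell$, and the projection $\Pi$ onto $Q$.

**Algorithm.**

0. Fix $q^0\in Q$. Set $k:=0$ and $\ell:=0$.
1. Sample $p^k$ from $\mu$.
2. If $\lambda(q^k,p^k)+a^\ell\le0$, put $q^{k+1}:=q^k$. Otherwise make the correction
$$q^{k+1}:=\Pi\Big[q^k-s\,\frac{\xi}{\|\xi\|}\Big],\qquad s:=\frac{\varphi}{\|\xi\|}+r^\ell,$$
and increase $\ell$ by one.
3. Increase $k$ by one and go to Step 1. □

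Here $\varphi$ and $\xi$ are the value and a subgradient at $q^k$ of a convex function of $q$. The *Frobenius rule*, used by Oishi and Kimura, takes the function $\|(V(q,p^k)+a^\ell I)^+\|_{\rm F}$. The *eigenvalue rule* takes $\lambda(q,p^k)+a^\ell$ and $\xi_i=e^{\rm T}(\partial V/\partial q_i)e$, where $e$ is the lexicographically largest unit eigenvector for the largest eigenvalue. If $\xi=0$, the correction leaves the point unchanged. Our results hold for both rules unless one is specified.

A schedule is *admissible* if the $r^\ell$ are positive and decrease to zero with $\sum(r^\ell)^2=\infty$, and the shifts either vanish (the *basic algorithm*) or are positive and decrease to zero (the *improved algorithm*). Admissibility is assumed except in Section 6. The achievement time $k_{\rm A}$ is the least $k_1$ such that $q^k\in S$ for all $k\ge k_1$.

Suppose that $y\in Q$ and that $f+a^\ell\le0$ on the closed ball in $\mathbb R^d$ with center $y$ and radius $r^\ell$. The subgradient inequality on this ball shows that $\xi\ne0$ and $\xi^{\rm T}(q^k-y)\ge s\|\xi\|$. Hence a correction satisfies the standard inequality

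$$\|q^{k+1}-y\|^2\le\|q^k-y\|^2-s^2.\tag{2}$$

This applies to $y=q^*$ once $\Lambda r^\ell\le a^*-a^\ell$. The total number $N$ of corrections is therefore bounded by a nonrandom integer $L$.

Let $x_\ell$ be the iterate after $\ell$ corrections, and put

$$W_\ell:=\{p:\lambda(x_\ell,p)+a^\ell>0\},\qquad w_\ell:=\mu(W_\ell).$$

The set $W_\ell$ is open in $P$, so $w_\ell>0$ unless it is empty. Almost surely $W_N=\emptyset$, and so $x_N\in S$. Let $\pi_\ell\in W_\ell$ be the sample that moves $x_\ell$ to $x_{\ell+1}$. Let $\Omega_j\subset P^j$ be the set of possible *paths* $(\pi_0,\dots,\pi_{j-1})$. The probability that the first $j$ corrections occur and follow a path in $A\subset\Omega_j$ is

$$\int_A\prod_{i<j}\frac{\mu({\rm d}\pi_i)}{w_i}.\tag{3}$$

Given the whole path, the numbers $G_\ell$ of iterations spent at $x_\ell$, $\ell<N$, are independent and geometric with success probabilities $w_\ell$. Let $M$ be the least index with $x_M,\dots,x_N\in S$. Then $k_{\rm A}=G_0+\dots+G_{M-1}$. Define $Y:=\min_{\ell<M}w_\ell$, with $Y:=1$ if $M=0$.

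**Lemma 1.** *For integers $t\ge2$, we have ${\rm Prob}\{k_{\rm A}>t\}\ge\frac14{\rm Prob}\{Y\le1/t\}$. If $Y\ge c$ almost surely, the tail of $k_{\rm A}$ is exponentially small. If ${\rm Prob}\{Y\le y\}=O(y^\theta|\ln y|^\gamma)$ as $y\to0$, with $\theta>0$ and $\gamma\ge0$, then ${\rm Prob}\{k_{\rm A}>t\}=O(t^{-\theta}(\ln t)^\gamma)$.*

*Proof.* Given the path, the probability of $k_{\rm A}>t$ lies between $(1-Y)^t$ and $L(1-Y)^{\lfloor t/L\rfloor}$. This proves the first two claims. The third follows from ${\rm E}(1-Y)^m\le{\rm E}\,{\rm e}^{-mY}=\int_0^\infty{\rm e}^{-x}{\rm Prob}\{Y\le x/m\}\,{\rm d}x$. □

## 3. Rationality of the tail exponent

**Theorem 1.** *Suppose that $Q$ is semialgebraic and that $V$ is real analytic in $p$ on a neighborhood of $P$. For every admissible schedule and every initial point, one of the following holds:*

(a) ${\rm Prob}\{k_{\rm A}>t\}\le C{\rm e}^{-ct}$ *for all $t$;*

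(b) ${\rm Prob}\{k_{\rm A}>t\}\approx t^{-\theta}$ *for a rational number $\theta>0$.*

Thus neither a stretched-exponential nor a logarithmic tail is possible. In case (b), the moment ${\rm E}(k_{\rm A}^\gamma)$ is finite for $0<\gamma<\theta$ and infinite for $\gamma>\theta$.

We call a set or function *definable* if it is globally subanalytic. We use three facts (van den Dries, 1986; van den Dries & Miller, 1996).

- Semialgebraic sets are definable, as are restrictions to a cube of functions analytic near it. So is everything obtained from them by first-order formulas.
- The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals.
- As $y\downarrow0$, a nonnegative definable function of $y$ is either eventually zero or asymptotic to $cy^\theta$ with $\theta$ rational.

The weights $w_i$ in (3) need not be definable. The next lemma, proved in Appendix A, supplies definable substitutes. Let $\psi_m(g)$ be the probability that a product of $m$ independent uniform variables on $[0,1]$ is at most $g$. This function is nondecreasing, and $\psi_m(g)\le Cg(1+|\ln g|)^{m-1}$.

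**Lemma 2.** *For a definable family of sets $A_x\subset[0,1]^m$, there is a definable function $g$ with values in $[0,1]$ such that $g(x)\le{\rm vol}(A_x)\le\psi_m(g(x))$.*

Consequently, for a definable family $A_y$, $0<y<1$, in a fixed cube, ${\rm vol}(A_y)$ is either eventually zero or $\approx y^\theta$ with $\theta$ rational. In the latter case $\theta>0$ if the volume tends to zero.

*Proof of Theorem 1.* The correction maps, the sets $\Omega_j$, and the points $x_j$ as functions of the path are definable. Lemma 2 gives definable functions $g_i$ of the path, with values in $[0,1]$, such that

$$cg_i\le w_i\le C\psi_n(g_i).\tag{4}$$

Put $\widehat Y:=\min_{i<M}g_i$ and $Z:=\min_{i<N}g_i$, where an empty minimum is one. Then $Z\le\widehat Y$ and $c\widehat Y\le Y\le C\psi_n(\widehat Y)$.

We first show that, for some $\sigma>0$,

$${\rm Prob}\{Z\le z\}=O(z^\sigma).\tag{5}$$

Let $E_j(z)$ be the event that $0<g_i\le z$ for some $i\le\min\{j,N\}$. It is empty for $j=0$ and small $z$. For $j\ge1$ and $0<\tau<1$, formulas (3) and (4) give

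$${\rm Prob}\,E_j(z)\le{\rm Prob}\,E_{j-1}(z^\tau)+Cz^{-\tau j}\,{\rm vol}\{\pi\in\Omega_j:0<g_j\le z\}.$$

The last volume tends to zero with $z$, so it is $O(z^{\sigma'})$ for some $\sigma'>0$. Choose $\tau<\sigma'/j$. Induction up to $j=L$ proves (5).

If ${\rm Prob}\{\widehat Y\le y\}=0$ for some $y>0$, Lemma 1 gives (a). Assume the contrary. Call a path in $\Omega_j$ *complete* if $W_j=\emptyset$. Let $\zeta(y)$ be the supremum of those $z\le1$ for which the complete paths of some length with $\widehat Y\le y$ and $Z\ge z$ have positive volume. The function $\zeta$ is positive, and it is definable by Lemma 2. Hence $\zeta(y)>y^{B_0}$ for some positive integer $B_0$ and all small $y$.

For an integer $B\ge B_0$, let $A_{j,y}$ be the set of complete paths of length $j$ with $\widehat Y\le y$ and $Z\ge y^B$. On this set, (4) shows that $w_i\approx g_i$ uniformly as $y\to0$. By (3),

$${\rm Prob}\{\widehat Y\le y,\ Z\ge y^B\}\approx\sum_{j=1}^L\int_{A_{j,y}}\frac{{\rm d}\pi}{g_0\cdots g_{j-1}}.$$

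The $j$-th integral is $y^{-Bj}$ times the volume of the definable set

$$\{(\pi,x)\in A_{j,y}\times[0,1]:x\,g_0\cdots g_{j-1}\le y^{Bj}\}.$$

The sum is positive for small $y$. It is therefore $\approx y^{\theta_B}$ with $\theta_B$ rational, and $\theta_B$ is nonincreasing in $B$.

Choose $B$ with $B\sigma>\theta_{B_0}$. By (5), the event $Z<y^B$ is then negligible, so ${\rm Prob}\{\widehat Y\le y\}\approx y^{\theta_B}$. Moreover, $\theta_B\ge\sigma$ because $Z\le\widehat Y$. The comparison of $Y$ with $\widehat Y$ gives ${\rm Prob}\{Y\le y\}\approx y^{\theta_B}$, and Lemma 1 yields (b). □

## 4. Values of the exponent

No further restriction on the exponent holds, whatever the schedule is.

**Theorem 2.** *Fix an admissible schedule. For every rational $\theta>0$, there are a problem with $n=d=1$ and an initial point such that*

$${\rm Prob}\{k_{\rm A}>t\}\asymp t^{-\theta}.$$

*The matrix $V$ can be taken diagonal, of size two, and polynomial in $p$. For every $n$, the exponent $\theta=1/n$ occurs with $V$ affine in $p$.*

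**Corollary 1.** *For every admissible schedule of the improved algorithm, there are an LMI affine in $p$ and an initial point with ${\rm E}(k_{\rm A})=\infty$.*

**Remark.** The proof of Theorem 2 of Oishi and Kimura (2001) bounds the number of corrections and the expected waits at points outside $S$. It is valid for the first entrance time and for the total time spent outside $S$. It omits the waits inside $S$ that precede a later exit, and these cause the divergence. □

Consider

$$V(q,p)=K\,{\rm diag}\big(q-u(p),\ -q-b\big),\tag{6}$$

where $\min_Pu=0$, $0<b\le r^1/2$, $K>0$, and $K\ge2a^0/b$. Take $q^0>\max_Pu$, and let $Q$ be an interval containing $[-2r^0,q^0+r^0]$. The solution region is $[-b,0]$. Define

$$u_\ell:=r^\ell+\frac{a^\ell-a^{\ell+1}}K>0,\qquad F(x):=\mu\{u<x\},\qquad H_\ell(x):=\mu\{u_\ell<u\le u_\ell+x\}.$$

The following lemma is proved in Appendix B.

**Lemma 3.** *For the problem (6) and all small $x>0$,*

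$${\rm Prob}\{Y\le F(x)\}\ge H_0(x),\qquad{\rm Prob}\{Y<F(x)\}\le C\sum_{\ell<L}H_\ell(x).$$

*Proof of Theorem 2.* Suppose that $F(x)\asymp x^\kappa$, $H_0(x)\asymp x^\beta$, and $H_\ell(x)=O(x^\beta)$ for every $\ell$. Lemmas 1 and 3 then give a tail $\asymp t^{-\beta/\kappa}$. The numbers $u_\ell$ do not depend on the function $u$, so we may use them to choose it.

Write $\theta=B/A$ with positive integers $A,B$ and $A$ even. Put

$$u(p):=u_0\,h(p)^B,\qquad h(p):=1+p^A(2p+1).$$

The function $h$ is positive on $(-1,1]$ and has a simple zero at $-1$. Hence $\kappa=1/B$. Since $h'(p)=p^{A-1}(2(A+1)p+A)$, the function $u$ takes each positive value with multiplicity at most $A$. Near zero, $u-u_0\asymp p^A$. Thus $\beta=1/A$ and $\beta/\kappa=\theta$.

For the last claim, take $u(p):=U\sum_{i=1}^n(1+p_i)$ with $2nU>u_0$. Then $\kappa=n$ and $\beta=1$. □

**Remark.** Analyticity cannot be replaced by smoothness in Theorem 1. For $n=1$, take $u(p)=u_0(1+{\rm sgn}(p)\,{\rm e}^{1-1/|p|})$, with $u(0)=u_0$. This $C^\infty$ function has $F(x)\asymp x$ and $H_0(x)\asymp1/|\ln x|$. Lemmas 1 and 3 give ${\rm Prob}\{k_{\rm A}>t\}\ge c/\ln t$. □

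An infinite expectation from a fixed initial point is not confined to constructed examples.

**Theorem 3.** *Consider the basic algorithm with the Frobenius rule. Suppose that $V$ is affine in $p$, that $\lambda(q,0)<0$ for all $q\in S$, and that $\{p\in P:\lambda(q,p)>0\}$ is connected or empty for all $q\in Q$. For every initial point, either the number $N$ of corrections is almost surely constant, or ${\rm Prob}\{k_{\rm A}>t\}\ge c/t$ for all large $t$.*

For a scalar inequality affine in $p$, connectedness is automatic. The condition on $\lambda(q,0)$ then says only that $V(q,\cdot)$ is not identically zero at any solution $q$. The proof uses the next lemma, which is proved in Appendix C.

**Lemma 4.** *Let $h$ be locally Lipschitz on a connected, relatively open subset $\Omega$ of a cube. Then at least one of the following holds:*

(i) ${\rm vol}\{0<h\le\alpha\}\ge c\alpha$ *for all small $\alpha>0$;*

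(ii) $h\le0$ *on $\Omega$;*

(iii) $\{h>0\}$ *is connected and has full measure in $\Omega$.*

*Proof of Theorem 3.* Where $\lambda(q,p)>0$, both $\varphi$ and $\xi$ are nonzero and locally Lipschitz. Hence $\Omega_j$ is relatively open and $h_j:=f(x_j)$ is locally Lipschitz on it. We may assume $q^0\notin S$, so that $\Omega_1$ is connected.

Apply Lemma 4 to $h_j$ for $j=1,2,\dots$ in turn. In case (iii), another correction occurs almost surely. The set $\Omega_{j+1}$ is then connected, because it has an open projection onto $\{h_j>0\}$ with connected fibers. Case (iii) cannot hold for $j=L$, so (i) or (ii) occurs at some first $j$. In case (ii), $N=j$ almost surely.

In case (i), formula (3) gives ${\rm Prob}\{N\ge j,\ 0<f(x_j)\le\alpha\}\ge c\alpha$. By compactness, there is $\gamma>0$ such that $\lambda(q,0)\le-\gamma$ whenever $f(q)\le\alpha$ and $\alpha$ is small. Convexity in $p$ then gives $\lambda(q,\cdot)\le0$ on $(1-\alpha/\gamma)P$. On the event above, we therefore have $Y\le w_j\le C\alpha$. Lemma 1 completes the proof. □

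## 5. Tail bounds for generic data

The very small exponents of Theorem 2 rely on a coincidence between the problem and the schedule. We now show that a random perturbation removes them, even when the data are not analytic.

Let $\bar a^\ell$ and $\bar r^\ell$ decrease strictly to zero, with $\sum(\bar r^\ell)^2=\infty$. By *random shifts* we mean independent $a^\ell$ uniform on $[\bar a^{\ell+1},\bar a^\ell]$. *Random overshoots* are defined in the same way from $\bar r^\ell$. They are drawn once, before the run, and the tail probabilities below refer to the samples $p^k$ alone.

**Theorem 4.** *Fix any problem of Section 2 and any initial point.*

(a) *Run the improved algorithm with fixed overshoots and random shifts. For almost every draw, ${\rm Prob}\{k_{\rm A}>t\}=O(t^{-1/n})$.*

(b) *Run the basic algorithm with the eigenvalue rule and random overshoots on the LMI $V+vI\le O$, where $v$ is independent of them and uniform on $(0,a^*/2)$. For almost every draw, ${\rm Prob}\{k_{\rm A}>t\}=O(t^{-1/n}(\ln t)^{C})$.*

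*In both parts, there is a problem affine in $p$ whose tail is $\asymp t^{-1/n}$ for every draw.*

Thus, in the generic worst case, confidence $1-\delta$ costs about $\delta^{-n}$ iterations. Part (b) is the harder one, because the level $v$ affects the whole trajectory. The idea is to absorb this effect into the overshoots.

*Proof.* In both parts, the bound $L$ can be chosen independently of the draw.

(a) The function $x\mapsto{\rm Prob}\{N\ge j,\ f(x_j)\le x\}$ is monotone and depends on the shifts only through $a^0,\dots,a^{j-1}$. It is therefore almost surely differentiable at $x=-a^j$, and

$${\rm Prob}\{N\ge j,\ 0<f(x_j)+a^j\le\alpha\}=O(\alpha).$$

By (1), for small $y$ the inequalities $0<w_j\le y$ imply $0<f(x_j)+a^j\le Cy^{1/n}$. Summation over $j<L$ gives ${\rm Prob}\{Y\le y\}=O(y^{1/n})$, and Lemma 1 applies.

(b) Let $\lambda$ and $f$ refer to the unperturbed $V$. Let $D_j$ be the event that $N\ge j$, that $w_i>y$ for all $i<j$, and that $0<w_j\le y$. Then $\{Y\le y\}\subset\bigcup_{j<L}D_j$. By (1), on $D_j$ we have $0<f(x_j)+v\le\alpha$ with $\alpha:=Cy^{1/n}$.

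Define the rank

$$\rho(q,p):=\mu\{p':\lambda(q,p')\ge\lambda(q,p)\}.$$

If $\pi_i$ causes a correction at $x_i$, then $w_i\ge\rho(x_i,\pi_i)$, whatever $v$ is. Since $\mu\{p:\rho(q,p)\le x\}\le x$, we also have

$$\int\frac{\mu({\rm d}p)}{\max\{\rho(q,p),y\}}\le1+|\ln y|.\tag{7}$$

Write ${\rm Prob}\,D_j$ by means of (3), and average over $v,r^0,\dots,r^{j-1}$. With $v$ and the path fixed, replace $r^{j-1},\dots,r^0$ successively by the step lengths

$$s_i=r^i+\frac{\lambda(x_i,\pi_i)+v}{\|\xi_i\|},$$

where $\xi_i$ is the subgradient at $(x_i,\pi_i)$. Each replacement is a translation, since $x_i$ depends only on the earlier overshoots. The subgradient inequality at $q^*$ shows that $0\le s_i\le R+\bar r^0$.

Under the eigenvalue rule, $\xi_i$ is a function of $(x_i,\pi_i)$ alone. In the new variables, the recursion $x_{i+1}=\Pi[x_i-s_i\xi_i/\|\xi_i\|]$ therefore *does not involve $v$*. We extend it by $x_{i+1}=x_i$ where $\xi_i=0$. The average of ${\rm Prob}\,D_j$ is then at most

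$$C\int_{[0,R+\bar r^0]^j}{\rm d}s\int_{P^j}\prod_{i<j}\frac{\mu({\rm d}\pi_i)}{\max\{\rho(x_i,\pi_i),y\}}\int_{\mathbb R}\mathbf 1\{0<f(x_j)+v\le\alpha\}\,{\rm d}v.$$

The innermost integral equals $\alpha$. Integrate over $\pi_{j-1},\dots,\pi_0$ in this order, using (7). The result is at most $Cy^{1/n}(1+|\ln y|)^j$.

It follows that the series

$$\sum_{m\ge1}2^{m/n}m^{-L-1}{\rm Prob}\{Y\le2^{-m}\}$$

has a finite average over the draw. Its terms are thus bounded for almost every draw. This gives ${\rm Prob}\{Y\le y\}=O(y^{1/n}|\ln y|^{L+1})$, and Lemma 1 applies again.

For the last claim, use (6) with the affine $u$ from the proof of Theorem 2. Choose $b$ small and $K$, $U$, $Q$ large enough to satisfy the conditions for all draws. In part (b), the matrix $V+vI$ again has the form (6) after a translation of $q$, with $b$ replaced by $b-2v/K>0$. □

## 6. Algorithm without overshoot

A long wait means that the shifted LMI is almost satisfied. The iterate is thrown out afterwards because the overshoot does not shrink with the violation. We therefore keep the shift and delete the overshoot.

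**Theorem 5.** *Let $r^\ell=0$ for all $\ell$, and let the $a^\ell$ be positive and decrease to zero. For every problem of Section 2 and all large $t$,*

$${\rm Prob}\{k_{\rm A}>t\}\le(a^t)^{-C}\exp\big(-c\,t\,(a^t)^n\big).$$

*In particular, all moments of $k_{\rm A}$ are finite if $a^\ell=(\ell+1)^{-\beta}$ with $0<\beta<1/n$. They are finite for every $n$ if $a^\ell=1/\ln(\ell+2)$.*

*Proof.* Put $S_\ell:=\{q\in Q:f(q)\le-a^\ell\}$. Call a state $(q,\ell)$ *safe* if $S_\ell\ne\emptyset$ and ${\rm dist}(q,S_\ell)\le a^\ell/\Lambda$. By (2), no later correction increases the distance to any point of $S_\ell$. All iterates from a safe state onward therefore satisfy $f\le0$. Hence $k_{\rm A}>t$ implies that the states at times $0,\dots,t$ are unsafe.

Let $\ell_0$ be the first index with $a^{\ell_0}\le a^*/2$. For $\ell<\ell_0$, compactness shows that $f(q)+a^\ell$ has a positive lower bound on unsafe states. By (1), a correction then has probability at least a positive constant. Call every such correction *useful*.

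Now let $(q,\ell)$ be unsafe with $\ell_0\le\ell\le t$, and put $D:={\rm dist}(q,S_\ell)>a^t/\Lambda$. By convexity, moving from $q$ toward $q^*$ by the fraction $(f(q)+a^\ell)/(f(q)+a^*)$ reaches $S_\ell$. Thus $f(q)+a^\ell\ge a^*D/(2R)$. By (1), with probability at least $c(a^t)^n$ the next sample satisfies

$$\lambda(q,p)+a^\ell\ge\frac{a^*D}{4R}.$$

Call the resulting correction useful as well. Since $\|\xi\|\le\Lambda$, its length is at least $a^*D/(4R\Lambda)$. By (2) it reduces $D$ by a fixed factor, and no other iteration increases $D$.

Let $X$ be the number of useful corrections in the first $t$ iterations. If $k_{\rm A}>t$ and $t$ is large, then $X\le C\ln(1/a^t)$. Each iteration from an unsafe state is useful with conditional probability at least $c(a^t)^n$. Successive conditioning gives

$${\rm E}\big[2^{-X}\mathbf 1\{\text{the states at times }0,\dots,t-1\text{ are unsafe}\}\big]\le\big(1-c(a^t)^n/2\big)^t.$$

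The two estimates imply the theorem. □

## 7. Example

We take the schedule $r^\ell=a^\ell=1/\sqrt{\ell+1}$ used in the numerical example of Oishi and Kimura (2001). Let $p$ be uniform on $[-1,1]$, and let

$$V(q,p)={\rm diag}\big(2(q-2-p),\,-2q\big),\qquad Q=[-4,4],\qquad q^0=4.$$

The solution region is $[0,1]$.

The first sample always causes a correction, and $x_1=p^0+1/2$ is uniform on $[-1/2,3/2]$. Put $z:=x_1-1+1/(2\sqrt2)$ and suppose that $0<z<0.06$. Then $x_1$ lies between $0.64$ and $0.71$, well inside the solution region. It nevertheless violates the shifted LMI for $p<-1+z$, an event of probability $z/2$. When such a sample arrives, the iterate moves to

$$x_2=2+p-\frac3{2\sqrt2}<1+z-\frac3{2\sqrt2}<0,$$

which is not a solution. Therefore

$${\rm Prob}\{k_{\rm A}>t\}\ge\int_0^{0.06}\frac12\Big(1-\frac z2\Big)^t{\rm d}z=\frac{1-0.97^{\,t+1}}{t+1},$$

and the expected achievement time is infinite. With the same shifts and no overshoot, Theorem 5 bounds the tail by $t^C{\rm e}^{-c\sqrt t}$ for large $t$.

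## 8. Conclusion

For analytic parameter-dependent LMIs on semialgebraic domains, the achievement time has either an exponentially small tail or a rational power tail up to logarithms. The shift does not exclude any exponent. The perturbations of Section 5 raise the worst exponent to $1/n$, and a slowly decreasing shift without overshoot removes the power tail.

Several questions remain. Theorem 1 does not identify the logarithmic factor, which decides whether the expectation is finite when $\theta=1$. Theorem 4(b) is not proved for the Frobenius rule, whose direction depends on the level when several eigenvalues are positive. We also do not know how fast the shifts may decrease in Theorem 5 while the expectation stays finite.

## A. Proof of Lemma 2

For $m=1$, the set $A_x$ consists of a bounded number of points and intervals with definable endpoints. Its length is definable and serves as $g$.

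For $m>1$, let $l(x,p')$ be the length of the fiber of $A_x$ over $p'\in[0,1]^{m-1}$. It is definable, and

$${\rm vol}(A_x)=\int_0^1{\rm vol}\{p':l(x,p')>s\}\,{\rm d}s.$$

By induction, the integrand lies between $h(x,s)$ and $\psi_{m-1}(h(x,s))$ for a definable $h$ with values in $[0,1]$. Put $g(x):=\sup_{0<s<1}s\,h(x,s)$, which is definable. Markov's inequality gives $g(x)\le{\rm vol}(A_x)$. Since $h(x,s)\le\min\{1,g(x)/s\}$, we also have

$${\rm vol}(A_x)\le\int_0^1\psi_{m-1}\big(\min\{1,g(x)/s\}\big)\,{\rm d}s=\psi_m(g(x)).$$

## B. Proof of Lemma 3

Put $\hat a_\ell:=a^\ell/K\le b/2$ and $z_\ell:=x_\ell+\hat a_\ell$. The first entry of (6) causes a correction when $u(p)<z_\ell$, which requires $x_\ell>-\hat a_\ell$. The second causes one, for every $p$, when $x_\ell<-b+\hat a_\ell$. These cases exclude each other, so the two rules coincide, and $w_\ell$ equals $F(z_\ell)$ or one.

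A correction by the first entry gives

$$x_{\ell+1}=u(\pi_\ell)-\hat a_\ell-r^\ell,\qquad z_{\ell+1}=u(\pi_\ell)-u_\ell.$$

A correction by the second gives the nonrandom point $x_{\ell+1}=-b+\hat a_\ell+r^\ell$. All these points lie in $Q$, so the projection is inactive.

We have $w_0=1$, and hence ${\rm Prob}\{0<z_1\le x\}=H_0(x)$. On this event, with $x\le b$, the next correction comes from the first entry and gives $x_2<z_1-r^1\le-b$. Thus $x_2\notin S$ and $Y\le w_1\le F(x)$. This proves the first inequality.

If $Y<F(x)$, then $0<z_{\ell+1}<x$ for some $\ell<L$. For small $x$, this cannot follow a correction by the second entry, because such corrections produce only finitely many values. After a correction by the first entry, it requires $u_\ell<u(\pi_\ell)<u_\ell+x$. This is possible only if $z_\ell>u_\ell$, and then $w_\ell\ge F(u_\ell)>0$. Its probability is therefore at most $H_\ell(x)/F(u_\ell)$. Summation over $\ell$ proves the second inequality.

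## C. Proof of Lemma 4

Cover $\Omega$ by the relative interiors of nondegenerate closed boxes $B\subset\Omega$ on which $h$ is Lipschitz. Call an axis-parallel segment across $B$ *mixed* if $h$ takes both a positive and a nonpositive value on it. On a mixed segment, the set $\{0<h\le\alpha\}$ has length at least $c\alpha$ for small $\alpha$, where $c$ depends only on $B$. If the mixed segments in some direction have positive measure in some box, Fatou's lemma gives (i).

Suppose otherwise, and let $O$ be a connected component of $\{h>0\}\cap B$. It is relatively open in $B$ and so has positive volume. In every coordinate direction, almost every segment is either contained in $O$ or disjoint from it. By Fubini's theorem, $O$ has full measure in $B$.

Thus, in each box, either $h\le0$ throughout or $\{h>0\}$ is connected and has full measure. Two boxes whose relative interiors meet are of the same type, and in the second case their positive parts intersect. Since $\Omega$ is connected, (ii) or (iii) follows.
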